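# A SHORT PROOF OF THE ERROR BOUNDS FOR LEARNED COUNT-MIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Count-Min is a standard tool for estimating item frequencies in a data stream. Hsu, Indyk, Katabi and Vakilian showed that on Zipfian data a heavy hitter oracle reduces its error by up to a logarithmic factor, and that no choice of hash functions does asymptotically better. Aamand, Indyk and Vakilian later simplified the analysis of Count-Min and made it tight. We give a simpler, self-contained proof of the whole result in its tight form. Each of the three substantial steps takes a few lines: we bound a minimum by a geometric mean, evaluate a telescoping product, and remove the heaviest item from each bucket.

## 1. INTRODUCTION

A frequency sketch stores the counts of $n$ items in $B$ buckets, and its errors come from items that share a bucket. Hsu et al. (2019) proposed to predict the heavy items and count them separately. Their main theorem concerns Zipfian frequencies and bounds the error of three algorithms: Count-Min, its learned variant, and Count-Min with the best hash functions for the input. For $B=n/2$, for instance, the first has error $\Theta(\ln n/n)$ with any constant number $k\ge2$ of rows, while the other two have error $\Theta(1/n)$.

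The upper bound for the learned variant is a first-moment calculation. The work lies in analyzing the two algorithms it is compared with, and this is the part we simplify. Our contributions are the following.

- **Upper bound for Count-Min.** The smaller of two row errors is at most their geometric mean. It therefore suffices to bound the expected square root of one row's error, and no tail probability is needed.

- **Lower bound for Count-Min.** The Laplace transform of a row's error is bounded by a telescoping product. Markov's inequality then gives an explicit bound, tight for every $k\ge 2$ when $B=O(n)$.

- **Optimality of the learned variant.** Once the heaviest item of each bucket is set aside, a single application of Cauchy–Schwarz bounds the error of every choice of hash functions, on every input.

## 2. RELATED WORK

**Count-Min on Zipfian data.** Count-Min is due to Cormode & Muthukrishnan (2005). Hsu et al. (2019) bound its expected error by conditioning on a recursively defined sequence of thresholds. The simplest earlier analysis we know is that of Aamand et al. (2019, Section 3), which also appears in Aamand et al. (2023, Appendix B).

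Their upper bound first treats the heavy items. It takes a union bound over one large collision or many small ones, optimizes the cutoff between the two, and integrates the square of the resulting tail estimate. It then selects the best row and adds the light items. Their lower bound uses Bennett's inequality and the asymptotics of its rate function. Lemmas 6.2 and 6.3 replace these two arguments.

**Optimal hash functions.** Hsu et al. (2019, Section 10) prove optimality in four stages: an exchange argument, a lemma identifying items that an optimal function must isolate, a sum-of-squares estimate, and a reduction from many rows to one. The result requires $n/B\ge e^{4.2}$. Aamand et al. (2019, Appendix A) treat other Zipf exponents. Lemma 7.1 keeps two ideas of Hsu et al., namely grouping items by the bucket they read and bounding a sum of squares. It needs neither the structure of optimal functions nor a condition on $n/B$.

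**Borrowed techniques.** Separating heavy from light items goes back at least to Charikar et al. (2002), and we split at the same place as Aamand et al. (2019). Larsen et al. (2021) bound higher moments of a median of rows by powers of lower moments of one row. Our geometric-mean step is an analogue for the minimum, with exponent $1/2$. Applying Markov's inequality to an exponential is Chernoff's method. Lemmas 6.1 and 6.6 and Observation 6.4 follow arguments of Hsu et al. that were already short. We prove them again for completeness.

## 3. PRELIMINARIES

### 3.1. ESTIMATION ERROR

The items are $[n]=\{1,\dots,n\}$, where $n\ge2$, and their frequencies are $f_1\ge\dots\ge f_n\ge0$. Given estimates $\tilde f_j$, put

$$e_j=|\tilde f_j-f_j|,\qquad \mathrm{Err}=\sum_{j\in[n]} f_je_j .$$

As in the bounds of Hsu et al., the error is not divided by the total frequency. We write $H_m=\sum_{i\le m}f_i$ for the mass of the head and $T_m=\sum_{m<i\le n}f_i$ for the mass of the tail. Thus $T_m=0$ when $m\ge n$.

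### 3.2. ALGORITHMS FOR FREQUENCY ESTIMATION

**Count-Min.** There are $k$ rows of $w$ buckets, so $B=kw$. Row $\ell$ uses a uniformly random function $h_\ell:[n]\to[w]$, independent of the other rows. A bucket holds the total frequency of the items mapped to it. The estimate $\tilde f_j$ is the least value among the $k$ buckets containing $j$.

**Single Hash Function.** This is Count-Min with $k=1$.

**Ideal Count-Min.** Here $k$ and the hash functions are chosen to minimize $\mathrm{Err}$ on the given input, using $B$ buckets in total.

### 3.3. ZIPFIAN DISTRIBUTION

Unless a statement says otherwise, $f_i=1/i$. We use $H_n=\Theta(\ln n)$ and two elementary estimates:

$$\sum_{i\le m}\frac1{\sqrt i}\le2\sqrt m,\qquad\qquad \frac12\ln\frac nm\le T_m\le\ln\frac nm\quad(1\le m\le n). \tag{3.1}$$

The first follows by comparison with an integral. The second follows by summing $\frac1i\le\ln\frac i{i-1}\le\frac2i$ over $m<i\le n$.

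## 4. LEARNING-BASED FREQUENCY ESTIMATION

Learned Count-Min (Hsu et al., 2019) has a parameter $B_r$ with $1\le B_r<B$ and $B_r\le n$. An oracle predicts whether each item is among the $B_r$ most frequent. Every item predicted to be heavy is counted exactly in a private bucket. The other items go to a Count-Min sketch with $B-B_r$ buckets. One row suffices for the upper bounds, so we use one. The lower bound allows any number of rows.

An oracle has *error rate* $\delta$ if it misclassifies each item with probability at most $\delta$. Its mistakes are pairwise independent and are independent of the hash function. This independence is implicit in the proof of Lemma 9.15 of Hsu et al. As in that proof, private buckets given to false positives are not deducted from the $B-B_r$ shared buckets. The oracle is *perfect* if $\delta=0$.

### 4.1. ANALYSIS

Table 4.1 states the main theorem. It contains the bounds of Table 4.1 of Hsu et al., with the Count-Min row in the tight form of Aamand et al. (2019), together with the guarantee for noisy oracles. All proofs are in Sections 6 and 7.

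| Algorithm | Expected error | Analysis | In Hsu et al. |
|---|---|---|---|
| Single Hash Function | $\Theta\big(\frac{\ln^2n}{B}\big)$ | Lemma 6.1 | Lemma 9.2 |
| Count-Min, $k\ge2$ | $\Theta\big(\frac{k\ln n\,\ln(2+kn/B)}{B}\big)$ | Theorem 6.5 | Theorem 9.11 |
| Learned Count-Min, perfect oracle | $\Theta\big(\frac{\ln^2(n/B)}{B}\big)$ | Theorems 6.7, 7.2 | Theorem 9.14 |
| Learned Count-Min, error rate $\delta$ | $O\big(\frac{\delta^2\ln^2B_r+\ln^2(n/B_r)}{B-B_r}\big)$ | Theorem 6.7 | Lemma 9.15 |
| Ideal Count-Min | $\Theta\big(\frac{\ln^2(n/B)}{B}\big)$ | Theorem 7.2 | Theorem 10.4 |

Table 4.1: Error on Zipfian inputs. The second row assumes $B=O(n)$ and is uniform in $k$. Theorem 6.5 also treats larger $B$. The third and fifth rows assume $2\le B\le n/2$, and the third takes $B_r=\lfloor B/2\rfloor$.

For constant $k\ge2$ and $B\le n/2$, a perfect oracle therefore improves Count-Min by a factor of $\Theta(\ln n/\ln(n/B))$. An error rate of $O(1/\ln n)$ preserves this gain, and no choice of hash functions gains asymptotically more.

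## 5. CONCLUSION

The main theorem of Hsu et al., with the tight Count-Min bound of Aamand et al., follows from elementary estimates and the inequalities of Markov and Cauchy–Schwarz. The shorter proofs also assume less. The upper bound for Count-Min needs only universal hashing, and the learned variant is optimal on every input, up to a factor of two in the number of buckets (Corollary 7.3).

## REFERENCES

A. Aamand, P. Indyk and A. Vakilian. (Learned) frequency estimation algorithms under Zipfian distribution. arXiv:1908.05198, 2019.

A. Aamand, J. Y. Chen, H. L. Nguyen, S. Silwal and A. Vakilian. Improved frequency estimation algorithms with and without predictions. *NeurIPS*, 2023. arXiv:2312.07535.

M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1):58–75, 2005.

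C.-Y. Hsu, P. Indyk, D. Katabi and A. Vakilian. Learning-based frequency estimation algorithms. *ICLR*, 2019.

K. G. Larsen, R. Pagh and J. Tětek. CountSketches, feature hashing and the median of three. *ICML*, 2021. arXiv:2102.02193.

## 6. ANALYSIS - FULL PROOFS

Fix an item $j$ and a row with hash function $h:[n]\to[w]$. For $i\ne j$, let $\xi_i$ indicate the event $h(i)=h(j)$. Conditioning on $h(j)$ shows that the $\xi_i$ are independent, each with mean $1/w$. The row overestimates $f_j$ by

$$X=\sum_{i\ne j}\frac{\xi_i}{i}.$$

Hence $e_j=\min(X_1,\dots,X_k)$, where the $X_\ell$ are independent copies of $X$.

### 6.1. SINGLE HASH FUNCTION

**Lemma 6.1.** *A single hash function has $\mathbf E[\mathrm{Err}]=\Theta(\ln^2n/B)$.*

*Proof:* Here $\mathbf E[e_j]=(H_n-f_j)/B$, which lies between $T_1/B$ and $H_n/B$ and so is $\Theta(\ln n/B)$. Multiply by $f_j$ and sum over $j$. $\square$

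### 6.2. COUNT-MIN SKETCH

We begin with the upper bound.

**Lemma 6.2.** *If $k\ge2$, then $\mathbf E[e_j]\le(2+\sqrt{T_w})^2/w$.*

*Proof:* The square root is subadditive. With all sums taken over $i\in[n]\setminus\{j\}$, this gives

$$\mathbf E\big[\sqrt X\big]\le\sum_{i\le w}\frac{\mathbf E[\xi_i]}{\sqrt i}+\mathbf E\Bigg[\sqrt{\sum_{i>w}\frac{\xi_i}i}\Bigg]\le\frac2{\sqrt w}+\sqrt{\frac{T_w}w}.\qquad\rhd\text{ by (3.1) and }\mathbf E[\sqrt Y]\le\sqrt{\mathbf E[Y]}$$

Since $e_j\le\sqrt{X_1X_2}$ and the rows are independent, $\mathbf E[e_j]\le\big(\mathbf E[\sqrt X]\big)^2$. $\square$

Within a row, this proof uses only $\mathbf E[\xi_i]\le1/w$, so it applies to universal hashing. The proof of Aamand et al. (2019, Remark 3.3) uses $O(\log w)$-wise independence.

Next is the matching lower bound.

**Lemma 6.3.** *Let $u=n/(6w)$. For all $k$ and $w$, $\ \mathbf E[e_j]\ge e^{-6B/n}\cdot\dfrac{\ln(1+u)}{2w}$.*

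*Proof:* For $y\ge0$ we have $1-e^{-y}\ge y/(1+y)$, so

$$\mathbf E\big[e^{-2w\xi_i/i}\big]=1-\frac{1-e^{-2w/i}}w\le\frac{i+2w-2}{i+2w}.$$

These fractions increase with $i$, so their product over $i\ne j$ is largest when $j=1$. That product telescopes:

$$\mathbf E\big[e^{-2wX}\big]\le\prod_{i=2}^n\frac{i+2w-2}{i+2w}=\frac{2w(2w+1)}{(n+2w-1)(n+2w)}\le\Big(1+\frac{n-1}{2w+1}\Big)^{-2}\le(1+u)^{-2}.$$

Put $t=\ln(1+u)/(2w)$. Markov's inequality gives $\Pr[X<t]\le e^{2wt}(1+u)^{-2}=1/(1+u)$. By independence of the rows,

$$\mathbf E[e_j]\ge t\,\Pr[X\ge t]^k\ge t\,(1+1/u)^{-k}\ge t\,e^{-k/u}=t\,e^{-6B/n}.\qquad\square$$

These two lemmas settle the case $B=O(n)$. The next observation, which follows Hsu et al., is needed only when the buckets far outnumber the items.

**Observation 6.4.** *If $k\ge2$ and $n\ge w\ln k+1$, then $\mathbf E[e_j]\ge1/(16w\ln k)$.*

*Proof:* Let $m=\lceil w\ln k\rceil+1$, so that $m\le n$ and $m\le4w\ln k$. Any collision of $j$ with another item of $[m]$ makes $X\ge1/m$. Hence $\Pr[X<1/m]\le(1-1/w)^{m-1}\le1/k$, and $\mathbf E[e_j]\ge(1-1/k)^k/m\ge1/(4m)$. $\square$

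**Theorem 6.5.** *Let $k\ge2$ and $L=\ln(2+kn/B)$. The expected error of Count-Min with $k$ rows and $B$ buckets in total is*

1. *$O(kL\ln n/B)$ for every $B$;*
2. *$\Omega(kL\ln n/B)$ if $B\le Cn$, with a constant depending only on $C$;*
3. *$\Omega\big(k\ln n/(B\ln k)\big)$ if $n\ge(B/k)\ln k+1$.*

*The same bounds without the factor $\ln n$ hold for each $\mathbf E[e_j]$.*

*Proof:* Since $\sum_jf_j=\Theta(\ln n)$, it suffices to bound $\mathbf E[e_j]$. Part 1 follows from Lemma 6.2, because $L\ge\max(T_w,\ln2)$. Part 2 follows from Lemma 6.3, because $L=\ln(2+6u)$ and $u\ge1/(3C)$ give $\ln(1+u)=\Omega(L)$. Part 3 is Observation 6.4. $\square$

**Comparison with the earlier statements.** Parts 1 and 2 with $C=1$ give $\mathbf E[e_j]=\Theta(\ln(n/w)/w)$ for $kw\le n$, which is Theorem 3.1 of Aamand et al. (2019).

Theorem 9.11 of Hsu et al. leaves its parameter range implicit. Its upper bound has $\ln^{(k+2)/(k-1)}(kn/B)$ in place of $L$, and so follows from part 1. (For $kn/B<2$ that logarithm must be read as a constant, since it vanishes at $B=kn$.) Its lower bound is part 3, and their proof presupposes the stronger condition $n\ge2w\ln k+1$. Some such condition is necessary, because $\mathbf E[e_j]\le H_n(n/w)^k$. Its last assertion, that the error is $\Theta(\ln n/B)$ for $B=\Theta(n)$ and $k=O(1)$, follows from parts 1 and 2.

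### 6.3. LEARNED COUNT-MIN SKETCH

One calculation covers both perfect and noisy oracles.

**Lemma 6.6.** *For arbitrary frequencies, Learned Count-Min with error rate $\delta$ satisfies*

$$\mathbf E[\mathrm{Err}]\le\frac{(\delta H_{B_r}+T_{B_r})^2}{B-B_r}.$$

*Proof:* Let $p_i$ be the probability that item $i$ is sent to the shared row, so $p_i\le\delta$ for $i\le B_r$. An ordered pair $i\ne j$ contributes $f_if_j$ to the error exactly when both items are sent there and collide. Therefore

$$\mathbf E[\mathrm{Err}]=\sum_{i\ne j}\frac{p_ip_jf_if_j}{B-B_r}\le\frac{\big(\sum_ip_if_i\big)^2}{B-B_r}\le\frac{(\delta H_{B_r}+T_{B_r})^2}{B-B_r}.\qquad\square$$

**Theorem 6.7.** *With a perfect oracle, Learned Count-Min has expected error at most $\frac{\ln^2(n/B_r)}{B-B_r}$. With error rate $\delta$, its expected error is $O\big(\frac{\delta^2\ln^2B_r+\ln^2(n/B_r)}{B-B_r}\big)$.*

*Proof:* Insert $T_{B_r}\le\ln(n/B_r)$ and $H_{B_r}\le1+\ln B_r$ into Lemma 6.6. The additive $1$ is absorbed because $\ln B_r+\ln(n/B_r)\ge\ln2$ and $\delta\le1$. $\square$

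## 7. OPTIMAL HASH FUNCTION

The remaining bound is deterministic. It applies to Count-Min with any hash functions and any number of rows, and to Learned Count-Min with any oracle.

**Lemma 7.1.** *Let the frequencies be arbitrary. Suppose that each of $B$ buckets holds the total frequency of some set of items, and that each estimate $\tilde f_j$ is the value of a bucket containing $j$. Then $\mathrm{Err}\ge T_B^2/B$.*

*Proof:* Group the items by the bucket that supplies their estimate, breaking ties arbitrarily. Remove one heaviest item from each nonempty group, and let $R_b$ be the total frequency left in group $b$. At most $B$ items are removed, so $\sum_bR_b\ge T_B$.

If $a$ was removed from group $b$ and $j$ remains in it, then $e_j\ge f_a+R_b-f_j\ge R_b$. The items remaining in group $b$ thus contribute at least $R_b^2$ to the error, and

$$\mathrm{Err}\ge\sum_bR_b^2\ge\frac1B\Big(\sum_bR_b\Big)^2\ge\frac{T_B^2}B.\qquad\rhd\text{ by Cauchy–Schwarz}\qquad\square$$

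**Theorem 7.2.** *For $B\le n$, every Count-Min or Learned Count-Min sketch that uses at most $B$ buckets has $\mathrm{Err}\ge\frac{\ln^2(n/B)}{4B}$, whatever its hash functions.*

*For $2\le B\le n/2$, this bound is attained up to a constant factor by Ideal Count-Min. It is also attained, in expectation and up to a constant factor, by Learned Count-Min with a perfect oracle and $B_r=\lfloor B/2\rfloor$.*

*Proof:* The lower bound follows from Lemma 7.1 and (3.1).

For the upper bounds, note that $B/3\le B_r\le B/2$. By Theorem 6.7, the learned sketch has expected error at most $2\ln^2(3n/B)/B=O(\ln^2(n/B)/B)$. Each outcome of that sketch is a single function $[n]\to[B]$, so Ideal Count-Min does at least as well. $\square$

This completes the proof of Table 4.1. Since Lemmas 6.6 and 7.1 do not use Zipf's law, they also give the following.

**Corollary 7.3.** *Let the frequencies be arbitrary and let $m\le n$. Consider Learned Count-Min with a perfect oracle, $m$ private buckets and $m$ shared buckets. Its expected error is at most the error of Ideal Count-Min with $m$ buckets.*

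*Proof:* The former is at most $T_m^2/m$ by Lemma 6.6, and the latter is at least $T_m^2/m$ by Lemma 7.1. $\square$
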